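# The Price of Harmonic Guidance: A Sharp Approximation Ratio for Path-Integral Diffusion in Convex Corridors

Claude

*Autonomous unpublished manuscript*

## Abstract

Guided Harmonic Path-Integral Diffusion (GH-PID) was proposed as a variational ansatz for stochastic optimal transport from a point to a prescribed terminal law. We determine how much the ansatz can lose. The cost is quadratic control effort plus a nonnegative state cost whose Hessian lies between $\lambda_tI$ and $\kappa\lambda_tI$, with $\lambda_t>0$ piecewise constant. In every dimension, the worst-case ratio between the best GH-PID cost and the true optimum is exactly
$$R(\kappa)=\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}.$$
The guarantee holds for every target of finite relative entropy, however multimodal. It is achieved by the stiffness $\beta_t=\sqrt\kappa\,\lambda_t$ and a guide that solves a convex problem. Three-mode Gaussian mixtures show that matrix stiffness and general Gaussian reference processes cannot improve the constant. If $\lambda_t$ is a constant $\lambda\ge1$, the worst-case ratio for large $\kappa$ drops to order $\kappa^{1/3}$, and this order is also sharp. The proof yields a dimension-free reverse of the Feynman–Jensen inequality for the same class of potentials.

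## 1 Introduction

### 1.1 A solvable ansatz and its cost

Chertkov's GH-PID [1], which builds on harmonic PID [2], steers a diffusion with the moving potential
$$V_t(x)=\frac{\beta_t}{2}|x-\nu_t|^2 .\tag{1.1}$$
Every protocol $\Gamma=(\beta,\nu)$ reaches the target exactly, and the drift is explicit when the target is a Gaussian mixture. The proposal of [1] is to approximate an intractable Stochastic Optimal Transport (SOT) problem by minimizing its objective over $\Gamma$ alone.

This is a small family: one scalar stiffness and one guide curve must serve every mode of the target. The experiments in [1] compare protocols with each other. We compare them with the unrestricted optimum.

### 1.2 The problem in focus

Consider the controlled diffusion
$$dx_t=u_t\,dt+dW_t,\qquad x_0=0\in\mathbb R^d,\qquad x_1\sim p,\tag{1.2}$$
with the objective
$$J(u)=\mathbb E\int_0^1\Big(\tfrac12|u_t|^2+U_t(x_t)\Big)dt,\qquad J^\star=\inf_uJ(u).\tag{1.3}$$
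The state cost $U_t\ge0$ describes a soft corridor. It may move, be anisotropic and have non-quadratic walls, subject to
$$\lambda_tI\preceq\nabla^2U_t\preceq\kappa\lambda_tI .\tag{1.4}$$
Let $J(\Gamma)$ be the value of (1.3) under the GH-PID drift of the protocol $\Gamma$.

> *How large can $\inf_\Gamma J(\Gamma)/J^\star$ be, and which protocol achieves the best guarantee?*

A first bound is immediate. The function $\min U_t+\frac{\lambda_t}{2}|x-\arg\min U_t|^2$ lies between $U_t/\kappa$ and $U_t$, so a guide on the corridor's centerline gives ratio at most $\kappa$. The exact answer is much smaller: $9/8$ at $\kappa=4$, $4/3$ at $\kappa=9$, and $3.025$ at $\kappa=100$.

### 1.3 Harmonic references in transport, control and physics

Schrödinger bridges with quadratic state cost are exactly solvable [2, 3]. The sequel [4] to GH-PID allows matrix stiffness and a linear base drift. For general state costs, Liu et al. [5] replace each pinned bridge by an isotropic Gaussian path and assess that approximation empirically. Certificates of suboptimality for individual instances have been obtained from duality, for Gaussian-mixture bridges [6], and from linearly solvable relaxations, for network control [7].

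For a single endpoint, fitting a harmonic reference is the variational method of Feynman and Kleinert [8], which bounds a free energy from above. Two-sided Bogoliubov inequalities [9] add a lower bound involving an expectation under the unknown Gibbs state. We know of no earlier sharp multiplicative guarantee for these approximations.

Our tools are classical: the entropy representation of control effort [10–12], Moreau envelopes [13], and the ground-state proof of Hardy inequalities. The separation of the mean from the fluctuations is standard in linear-quadratic control; see [14] for mean dynamics in PID. The number $(1+r)^2/(4r)$ is the constant in Kantorovich's matrix inequality, and it appears here at $r=\sqrt\kappa$.

### 1.4 Contributions of this paper

- **A guarantee independent of target and dimension.** Under (1.4), the stiffness $\sqrt\kappa\,\lambda_t$ and an optimized guide give ratio at most $R(\kappa)$ (Theorem 1). With the same stiffness, a guide left on the centerline can lose a factor of order $\kappa$ (Proposition 3).
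- **A reverse Feynman–Jensen inequality.** For these potentials, the harmonic variational bound is at most $R(\kappa)$ times the true free energy (Corollary 2).
- **Sharpness, also for richer linear models.** No family of samplers whose conditional mean paths are affine in the endpoint has a better worst-case ratio (Theorem 4).
- **A cube-root law.** For constant $\lambda\ge1$ and $\kappa\ge8$, the worst-case ratio lies between $\kappa^{1/3}/65$ and $4\kappa^{1/3}$ (Theorem 5).

## 2 GH-PID in a Convex Corridor: Problem Formulation

### 2.1 Corridors, targets and protocols

Piecewise constant (PWC) functions have finitely many pieces. Fix $\kappa>1$ and a PWC function $\lambda>0$. A **$(\lambda,\kappa)$-corridor** is a Borel function $U\ge0$ on $[0,1]\times\mathbb R^d$ with $\sup_tU_t(0)<\infty$ that satisfies (1.4). We read (1.4) as saying that
$$U_t(x)-\tfrac{\lambda_t}{2}|x|^2\quad\text{and}\quad\tfrac{\kappa\lambda_t}{2}|x|^2-U_t(x)$$
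are convex. Then $\nabla U_t$ is Lipschitz and has linear growth, uniformly in $t$.

Write $H$ for relative entropy and $\gamma=\mathcal N(0,I)$. A **target** is a law $p$ with $H(p|\gamma)<\infty$. It has a finite second moment, and we denote its mean by $\bar y$. Controls in (1.2) are progressively measurable on some filtered probability space and satisfy $\mathbb E\int|u|^2<\infty$.

A **protocol** consists of a PWC stiffness $\beta>0$ and a bounded measurable guide $\nu$. Its GH-PID is the optimal process for (1.2)–(1.3) with $U$ replaced by (1.1).

### 2.2 Path laws and relative entropy

Let $\mathbb W$ be Wiener measure and $\mathbb W^y$ the Brownian bridge from $0$ to $y$. We use two standard facts [10–12].

- **(F1)** If $x=W+\int u\,dt$ has law $P$ and $\mathbb E\int|u|^2<\infty$, then $H(P|\mathbb W)\le\frac12\mathbb E\int|u|^2$. Equality holds when $u$ is adapted to $x$.
- **(F2)** If $H(P|\mathbb W)<\infty$, then under $P$ the canonical process has such a representation in its own filtration, with equality.

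Both facts also hold when the filtration includes an initial random variable that is independent of the reference Brownian motion and has the same law under both measures.

Set $P^0=\int p(dy)\,\mathbb W^y$. For a path law $P$ with terminal marginal $p$, define
$$\mathcal C(P)=H(P|P^0)+\mathbb E_P\int_0^1U_t(x_t)\,dt .$$
Applying Gibbs' variational principle at each endpoint gives
$$\mathcal C^\star:=\min_P\mathcal C(P)=\int F\,dp,\qquad F(y)=-\log\mathbb E_{\mathbb W^y}\,e^{-\int_0^1U_t(x_t)dt}.$$
For the same reason, the unique optimal law for the potential (1.1) is
$$P^\Gamma=\int p(dy)\,Q^{\Gamma,y},\qquad dQ^{\Gamma,y}\propto e^{-\int_0^1V_t(x_t)dt}\,d\mathbb W^y .$$
The chain rule $H(P|\mathbb W)=H(p|\gamma)+H(P|P^0)$, together with (F1) and (F2), now yields
$$J^\star=H(p|\gamma)+\mathcal C^\star,\qquad J(\Gamma)=H(p|\gamma)+\mathcal C(P^\Gamma).\tag{2.1}$$
Thus $\mathcal C$ is the cost in excess of the effort needed to reach the target with no corridor. It makes sense for every $p$ with finite second moment, including point masses.

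### 2.3 Affine samplers

Call a solution of (1.2) an **affine sampler** if $\mathbb E[x_t\mid x_1]$ is an affine function of $x_1$ for every $t$. Reweighting the endpoint of a Gaussian reference process gives an affine sampler. The class therefore contains every GH-PID. It also contains the matrix-valued models of [4], with unit diffusion, a point source and the whole drift counted as control.

## 3 The Price of Harmonic Guidance

### 3.1 Case A: General corridors and a learned guide

**Theorem 1.** *Let $U$ be a $(\lambda,\kappa)$-corridor, let $p$ have finite second moment, and put $\beta_t=\sqrt\kappa\,\lambda_t$. The map $\nu\mapsto\mathcal C(P^{(\beta,\nu)})$ is convex and has a bounded minimizer $\nu^\star$. PWC guides approach its minimum. The protocol $\Gamma^\star=(\beta,\nu^\star)$ satisfies*
$$\mathcal C(P^{\Gamma^\star})\le R(\kappa)\,\mathcal C^\star .$$
*In particular, $J(\Gamma^\star)\le R(\kappa)J^\star$ for every target.*

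Fixing the stiffness and learning only the guide, as the experiments of [1] do, is therefore enough. The prescribed stiffness does not depend on the target. Taking $p=\delta_y$ gives the following.

**Corollary 2.** *For every $(\lambda,\kappa)$-corridor and every $y\in\mathbb R^d$,*
$$F(y)\le\inf_\Gamma\Big\{H(Q^{\Gamma,y}|\mathbb W^y)+\mathbb E_{Q^{\Gamma,y}}\int_0^1U_t(x_t)dt\Big\}\le R(\kappa)F(y).$$

The first inequality is the Feynman–Jensen bound. The bridges $Q^{\Gamma,y}$ are isotropic Gaussian paths. The second inequality therefore also covers the type of approximation used in [5], with cost measured relative to the Brownian bridge.

**Why the theorem holds.** Take any competitor and give GH-PID the same mean path. In reversed time, the harmonic fluctuation with stiffness $\beta$ is an average of conditional expectations of the fluctuation with stiffness $\lambda$. This averaging cannot increase a convex cost. A Moreau envelope reduces the remaining error to a quadratic form. Splitting that form according to the time at which randomness enters leaves a family of one-dimensional Hardy inequalities. Appendices A–C give the proof.

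The guide does have to be optimized.

**Proposition 3.** *For $d=1$ and $p=\gamma$, the protocol $\beta_t=\sqrt\kappa\,\lambda_t$, $\nu_t=\arg\min U_t$ has worst-case ratio $J(\Gamma)/J^\star$ at least $(1+\kappa)/4$ over all $\lambda$ and all $(\lambda,\kappa)$-corridors.*

### 3.2 Case B: A gate with one hard wall

**Theorem 4.** *For every $d\ge1$, $\kappa>1$ and $\varepsilon>0$, there are a PWC $\lambda$, a $(\lambda,\kappa)$-corridor and a three-component Gaussian-mixture target for which every affine sampler satisfies*
$$J(u)\ge(R(\kappa)-\varepsilon)J^\star .$$
*Consequently, in each fixed dimension,*
$$\sup_{\lambda,U,p}\ \frac{\inf_\Gamma J(\Gamma)}{J^\star}=\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}.$$

The example, in Appendix D.1, has a narrow gate just before the exit. One wall is $\kappa$ times stiffer than the other. A heavy central mode fixes the position of the cloud, and a light mode lies on each side. The optimal control squeezes the two light modes by different factors. An affine sampler must use the same factor for both.

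### 3.3 Case C: Curvature bounds constant in time

The gate of Case B makes $\lambda_t$ very large for a short time. Excluding this changes both the exponent and the stiffness we prescribe.

**Theorem 5.** *Let $d\ge1$, $\kappa\ge8$ and $\lambda_t\equiv\lambda\ge1$. The corridor may still depend on time.*

1. *For every $(\lambda,\kappa)$-corridor and every target, the constant stiffness $\beta=\kappa^{2/3}\lambda$ with its optimal guide gives $J(\Gamma)\le4\kappa^{1/3}J^\star$.*
2. *For some $(\lambda,\kappa)$-corridor and some three-component Gaussian-mixture target, every affine sampler has $J(u)\ge\kappa^{1/3}J^\star/65$.*

## 4 Discussion and Outlook

For convex corridors, the curvature ratio $\kappa$ controls the relative loss of GH-PID. The dimension, the number of modes and the speed of the corridor do not enter the guarantee. Matrix stiffness can help on a given instance, but it cannot improve the worst case. That requires mean paths that depend nonlinearly on the destination.

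The results concern continuous time and objectives that charge for control effort. In Theorem 1, any positive weight on that effort can be absorbed into $U$ without changing $\kappa$. Time-stepping and Monte Carlo errors are not included.

### Future Directions

**(1) One guide per mode.** Such samplers are not affine, so Theorem 4 does not apply. A first step would be to find the best constant in Corollary 2, which we do not claim is $R(\kappa)$.

**(2) Distributed sources.** Our time reversal uses the pinned starting point. We do not know the corresponding ratio when both endpoint laws are spread out.

## Appendix A: Riccati Equations in Reversed Time

In Appendices A–C we work with $X_t=x_{1-t}$, and we reverse $U,\lambda,\beta,\nu$ without renaming them. Thus $X_0\sim p$ and $X_1=0$. Unmarked time integrals run over $[0,1]$.

### A.1 Scalar coefficients

For a PWC function $\mu\ge0$, let $\alpha^\mu$ solve
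$$\ddot\alpha=\mu\alpha,\qquad\alpha_0=1,\qquad\alpha_1=0.$$
It is positive and decreasing on $[0,1)$. Put $k^\mu=-\dot\alpha^\mu/\alpha^\mu>0$. Then $\dot k^\mu=(k^\mu)^2-\mu$ and $k^0_t=1/(1-t)$. Integrating the derivative of the Wronskian gives
$$k^\mu_s-k^{\mu'}_s=\int_s^1(\mu_t-\mu'_t)\,\frac{\alpha^\mu_t\alpha^{\mu'}_t}{\alpha^\mu_s\alpha^{\mu'}_s}\,dt .\tag{A.1}$$
For $\mu\ge\mu'$, this difference is nonnegative and $O(1-s)$.

Let $f$ be locally absolutely continuous on $[0,1)$ with values in a Hilbert space. Then $\dot f+k^\mu f\in L^2$ if and only if $f\in H^1$ and $f_1=0$. In that case
$$\int|\dot f+k^\mu f|^2=\int\big(|\dot f|^2+\mu|f|^2\big)-k^\mu_0|f_0|^2 .\tag{A.2}$$
To see this, integrate by parts on $[0,t]$. One obtains (A.2) with the extra term $k^\mu_t|f_t|^2\ge0$ on the right. If the left side stays bounded, then $f\in H^1$ and $f_1=0$. For such $f$ we have $|f_t|^2=o(1-t)$, so the extra term tends to zero.

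### A.2 Mean and fluctuation

Under $P^0$ we have $dX=-k^0X\,dt+dB^0$, where $B^0$ is a Brownian motion independent of $X_0$. The path $X$ and the pair $(X_0,B^0)$ determine each other and generate the same filtration $(\mathcal F_t)$. By (F2), every $P$ with $X_0\sim p$ and $H(P|P^0)<\infty$ satisfies
$$dX=(-k^0X+w)\,dt+dB,\qquad H(P|P^0)=\tfrac12\mathbb E\int|w|^2,\tag{A.3}$$
with $w$ adapted and $B$ an $(\mathcal F_t)$-Brownian motion.

Write $m=\mathbb EX$, $Z=X-m$ and $\tilde w=w-\mathbb Ew$. Then
$$\mathbb Ew=\dot m+k^0m,\qquad dZ=(-k^0Z+\tilde w)\,dt+dB .$$
By (A.2), $m$ belongs to $\mathcal M=\{m\in H^1:m_0=\bar y,\ m_1=0\}$. Solving the linear equation for $Z$ shows that $\sup_t\mathbb E|Z_t|^2<\infty$.

For a scalar function $g$, set
$$\Phi[g]=\tfrac12g_0\,\mathbb E|Z_0|^2+\tfrac d2\int g .$$
The function $g=k^\mu-k^0$ satisfies $\dot g=g^2+2k^0g-\mu$ and $g_1=0$. Itô's formula for $\frac12g|Z|^2$ therefore gives
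$$\tfrac12\mathbb E\int\big(|\tilde w|^2+\mu|Z|^2\big)=\Phi[k^\mu-k^0]+\tfrac12\mathbb E\int\big|\tilde w+(k^\mu-k^0)Z\big|^2 .\tag{A.4}$$
The last term vanishes exactly when $Z$ is the harmonic fluctuation
$$Z^\mu_t=\alpha^\mu_tZ_0+\int_0^t\frac{\alpha^\mu_t}{\alpha^\mu_s}\,dB_s .\tag{A.5}$$

### A.3 What the guide can do

For $m\in\mathcal M$, the process $m+Z^\beta$ solves (A.3) with a feedback $w$. By (F1), the value of $\mathcal C$ at its law is
$$\mathcal G(m)=\tfrac12\int|\dot m+k^0m|^2+\mathbb E\int\Big(\tfrac12(k^\beta-k^0)^2|Z^\beta|^2+U_t(m_t+Z^\beta_t)\Big).$$

**Lemma A.** *For any protocol, $P^\Gamma$ is the law of $m+Z^\beta$, where $m\in\mathcal M$ solves*
$$\ddot m=\beta(m-\nu).\tag{A.6}$$
*For fixed $\beta$, the map $\nu\mapsto\mathcal C(P^\Gamma)$ is convex and $L^2$-continuous. Its minimum equals $\min_{\mathcal M}\mathcal G$ and is attained by a bounded guide.*

*Proof.* By (A.2)–(A.4), the harmonic objective $H(P|P^0)+\mathbb E\int V_t(X_t)$ equals a constant plus
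$$\tfrac12\int\big(|\dot m|^2+\beta|m-\nu|^2\big)+\tfrac12\mathbb E\int\big|\tilde w+(k^\beta-k^0)Z\big|^2 .$$
The two terms are minimized by (A.6) and by $Z=Z^\beta$. The unique minimizing law is $P^\Gamma$, which proves the first claim.

The map $\nu\mapsto m$ is affine and continuous from $L^2$ to $H^1$. By (A.2), $\mathcal G$ is continuous, coercive and strictly convex on $\mathcal M$. Its minimizer satisfies $\ddot m_t=\mathbb E\nabla U_t(m_t+Z^\beta_t)$. This is (A.6) for the bounded guide
$$\nu^\star_t=m_t-\beta_t^{-1}\,\mathbb E\nabla U_t(m_t+Z^\beta_t).\qquad\square$$

The guide thus translates the ensemble without changing its shape. The guide-dependent splitting times and mode weights reported in the simulations of [1] are therefore not properties of the exact law $P^\Gamma$.

## Appendix B: Reduction to Two Scalar Inequalities

Fix a PWC stiffness $\beta\ge\lambda$, and put
$$L=(\kappa-1)\lambda,\qquad b=k^\lambda-k^0,\qquad c=k^\beta-k^\lambda,$$
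$$q_{s,t}=\exp\Big(-\int_s^tc\Big)=\frac{\alpha^\beta_t/\alpha^\beta_s}{\alpha^\lambda_t/\alpha^\lambda_s},\qquad e_s=\int_s^1c_t^2\Big(\frac{\alpha^\beta_t}{\alpha^\beta_s}\Big)^2dt .$$
The functions $b$ and $c$ are bounded and nonnegative, and $0<q_{s,t}\le1$ for $s\le t$.

**Proposition B.** *Suppose $R>1$ satisfies*
$$e_0\le(R-1)b_0,\qquad\int e\le(R-1)\int b,\tag{B.1}$$
*and, for all $s\in[0,1)$ and $f\in H^1_0(s,1)$,*
$$\int_s^1\frac{L_tq_{s,t}^2}{R-q_{s,t}^2}\,f_t^2\,dt\le\int_s^1\big(\dot f_t^2+\lambda_tf_t^2\big)dt .\tag{B.2}$$
*Then $\min_\nu\mathcal C(P^{(\beta,\nu)})\le R\,\mathcal C^\star$ for every $(\lambda,\kappa)$-corridor and every $p$ with finite second moment.*

*Proof.* Take $P$ as in (A.3), with mean $m$. By Lemma A it suffices to prove $\mathcal G(m)\le R\,\mathcal C(P)$. Construct $Z^\lambda$ and $Z^\beta$ by (A.5) from the same $Z_0$ and $B$ that drive $Z$. Let $\|\cdot\|$ be the norm of $\mathcal H=L^2(P;\mathbb R^d)$.

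**Step 1: remove the quadratic part.** Define
$$D_t(z)=U_t(m_t+z)-U_t(m_t)-\nabla U_t(m_t)\cdot z-\tfrac{\lambda_t}{2}|z|^2 .$$
This function is nonnegative and convex. Its gradient is $L_t$-Lipschitz and vanishes at $0$. Put
$$A=\int\Big(\tfrac12|\dot m+k^0m|^2+U_t(m_t)\Big)\ge0,\qquad v=\tilde w+bZ .$$
Both $Z$ and $Z^\beta$ are centered. Applying (A.4) with $\mu=\lambda$ to each gives
$$\mathcal C(P)=A+\Phi[b]+\int\Big(\tfrac12\|v_t\|^2+\mathbb ED_t(Z_t)\Big),$$
$$\mathcal G(m)=A+\Phi[b]+\tfrac12\int c_t^2\|Z_t^\beta\|^2+\int\mathbb ED_t(Z^\beta_t).$$
By (A.5) and Fubini, $\frac12\int c^2\|Z^\beta\|^2=\Phi[e]$. This is at most $(R-1)\Phi[b]$ by (B.1). It remains to show
$$\int\mathbb ED_t(Z^\beta_t)\le R\int\Big(\tfrac12\|v_t\|^2+\mathbb ED_t(Z_t)\Big).\tag{B.3}$$

The difference $\xi=Z-Z^\lambda$ is adapted and centered. It solves $\dot\xi+k^\lambda\xi=v$ with $\xi_0=0$. By (A.2), $\xi\in H^1_0((0,1);\mathcal H)$ and
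$$\int\big(\|\dot\xi\|^2+\lambda\|\xi\|^2\big)=\int\|v\|^2 .\tag{B.4}$$

**Step 2: write added stiffness as an average.** Let $\Pi_s$ be conditional expectation given the increments $(B_\tau-B_s)_{s\le\tau\le1}$. These are decreasing orthogonal projections on $\mathcal H$, with $\Pi_1=\mathbb E$. Define
$$T_t=q_{0,t}\,I+\int_0^t(\partial_sq_{s,t})\,\Pi_s\,ds .$$
The weights are nonnegative and have total mass $q_{t,t}=1$. Jensen's inequality gives
$$\mathbb E\,\psi(T_t\zeta)\le\mathbb E\,\psi(\zeta)\tag{B.5}$$
for every $\zeta\in\mathcal H$ and every lower semicontinuous convex $\psi:\mathbb R^d\to[0,\infty]$.

For $s\le t$ we have $\Pi_sZ^\lambda_t=\int_s^t(\alpha^\lambda_t/\alpha^\lambda_\tau)\,dB_\tau$. So in $Z^\lambda_t$, the operator $T_t$ multiplies the coefficient of $Z_0$ by $q_{0,t}$ and that of $dB_\tau$ by $q_{\tau,t}$. Hence
$$T_tZ^\lambda_t=Z^\beta_t .\tag{B.6}$$

**Step 3: pass to a quadratic form.** By Moreau's theorem [13], a convex function with $L_t$-Lipschitz gradient has the form
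$$D_t(z)=\min_\zeta\Big\{\psi_t(\zeta)+\tfrac{L_t}{2}|z-\zeta|^2\Big\},$$
with $\psi_t$ lower semicontinuous and convex. The minimum is attained at $\zeta=z-\nabla D_t(z)/L_t$. Taking $\zeta=z$ shows that $\psi_t\ge D_t\ge0$.

Put $\eta_t=\nabla D_t(Z_t)/L_t$ and $\zeta_t=Z_t-\eta_t$. Then $\eta$ is adapted, $|\eta_t|\le|Z_t|$, and
$$\mathbb ED_t(Z_t)=\mathbb E\psi_t(\zeta_t)+\tfrac{L_t}{2}\|\eta_t\|^2 .$$
Use $T_t\zeta_t$ as a trial point for $D_t(Z^\beta_t)$. By (B.6), $Z^\beta_t-T_t\zeta_t=T_t(\eta_t-\xi_t)$. Together with (B.5), this gives
$$\mathbb ED_t(Z^\beta_t)\le\mathbb E\psi_t(\zeta_t)+\tfrac{L_t}{2}\|T_t(\eta_t-\xi_t)\|^2 .$$
Since $\psi_t\ge0$ and $R>1$, inequality (B.3) will follow from
$$\int L\,\|T(\eta-\xi)\|^2\le R\int\big(L\|\eta\|^2+\|v\|^2\big).\tag{B.7}$$

**Step 4: split by the time at which randomness enters.** Fix $n$ and define
$$\Delta_0=I-\Pi_0,\qquad\Delta_j=\Pi_{(j-1)/n}-\Pi_{j/n}\quad(1\le j\le n),\qquad\Delta_{n+1}=\Pi_1 .$$
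These mutually orthogonal projections sum to $I$ and commute with every $T_t$. Put $s_0=0$, $s_j=(j-1)/n$ for $1\le j\le n$, and $\theta=\exp(\|c\|_\infty/n)$. For $0\le j\le n$, two facts hold.

(i) The processes $\Delta_j\eta$ and $\Delta_j\xi$ vanish before $s_j$, and $\Delta_j\xi\in H^1_0((s_j,1);\mathcal H)$. Indeed, for $s\ge t$, the projection $\Pi_s$ maps an $\mathcal F_t$-measurable variable to its mean. For $j=0$ only $\xi_0=0$ is needed.

(ii) For $t\ge s_j$ and $h\in\mathcal H$,
$$\|T_t\Delta_jh\|\le q_{\min(j/n,\,t),\,t}\,\|\Delta_jh\|\le\theta\,q_{s_j,t}\,\|\Delta_jh\|.$$
The first inequality holds because $\Pi_s\Delta_j=0$ for $s\ge j/n$.

For $0<q\le1$, Cauchy–Schwarz gives
$$q^2\|h-h'\|^2\le R\|h\|^2+\frac{Rq^2}{R-q^2}\|h'\|^2 .$$
Also, (B.2) extends to $\mathcal H$-valued functions by expansion in an orthonormal basis. Combining these with (i) and (ii), we get
$$\int L\|T\Delta_j(\eta-\xi)\|^2\le\theta^2R\int\Big(L\|\Delta_j\eta\|^2+\|\Delta_j\dot\xi\|^2+\lambda\|\Delta_j\xi\|^2\Big).$$
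The same bound holds for $j=n+1$, since $\Delta_{n+1}\xi=0$ and $T_t$ is a contraction. Sum over $j$, use (B.4), and let $n\to\infty$. This proves (B.7). $\square$

## Appendix C: Upper Bounds

If $\phi\in W^{2,\infty}$ is positive on $(s,1)$ and $f\in C_c^\infty(s,1)$, then
$$\int_s^1\Big(\dot f^2+\frac{\ddot\phi}{\phi}f^2\Big)=\int_s^1\Big(\dot f-\frac{\dot\phi}{\phi}f\Big)^2\ge0 .$$
The weight in (B.2) is bounded. By density, (B.2) holds whenever, for each $s$, some such $\phi$ satisfies
$$\frac{L_tq_{s,t}^2}{R-q_{s,t}^2}\le\lambda_t-\frac{\ddot\phi_t}{\phi_t}\quad\text{for a.e. }t\in(s,1).\tag{C.1}$$

### C.1 Proof of Theorem 1

Put $r=\sqrt\kappa$, $\beta=r\lambda$ and $R=(1+r)^2/(4r)$. Fix $s<1$, and on $[s,1]$ write
$$a=\alpha^\beta/\alpha^\beta_s,\qquad\rho=\alpha^\lambda/\alpha^\lambda_s,\qquad\ell=\alpha^0/\alpha^0_s,\qquad\langle f\rangle=\int_s^1\lambda f .$$

*Condition (B.1).* By (A.1),
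$$b_s=\langle\rho\ell\rangle,\qquad c_s=(r-1)\langle a\rho\rangle,\qquad b_s+c_s=r\langle a\ell\rangle .$$
The Riccati equations give $\frac{d}{dt}(ca^2)=-(c^2+\beta-\lambda)a^2$. Integrating,
$$e_s=c_s-(r-1)\langle a^2\rangle .$$
Both $a/\rho$ and $a/\ell$ are decreasing. Chebyshev's integral inequality with weight $\lambda\rho\ell$ therefore gives
$$\langle a^2\rangle\langle\rho\ell\rangle\ge\langle a\ell\rangle\langle a\rho\rangle .$$
It follows that
$$e_s\le c_s-\frac{c_s(b_s+c_s)}{rb_s}=\frac{r-1}{r}c_s-\frac{c_s^2}{rb_s}\le\frac{(r-1)^2}{4r}b_s=(R-1)b_s .$$

*Condition (B.2).* Write $q=q_{s,t}=a/\rho$ and take $\phi=\rho-a$, which is positive on $(s,1)$. Then
$$\lambda-\frac{\ddot\phi}{\phi}=(r-1)\lambda\,\frac{q}{1-q}.$$
Since $L=(r^2-1)\lambda$, inequality (C.1) reads $(r+1)q(1-q)\le R-q^2$. This holds because
$$R-(r+1)q+rq^2=r\Big(q-\frac{r+1}{2r}\Big)^2\ge0 .$$

Proposition B, Lemma A and (2.1) now prove the theorem. The claim about PWC guides follows from their density in $L^2$. $\square$

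### C.2 Proof of Theorem 5, part 1

Put $K=\kappa^{1/3}\ge2$, $\omega_0=\sqrt\lambda\ge1$, $\omega=\sqrt\beta=K\omega_0$ and $R=4K$. Then $R-1\ge3.5K$. We have $c_t=\chi(1-t)$, where
$$\chi(\tau)=\omega\coth\omega\tau-\omega_0\coth\omega_0\tau .$$
Since $z/\sinh z$ is decreasing, $\chi$ increases from $0$ to $\omega-\omega_0$. The function $h(z)=\log(\sinh z/z)$ is increasing and convex on $[0,\infty)$, with $h(0)=0$ and $h(1)>0.16$.

*Condition (B.1).* The bounds $c\le\omega$ and $k^\beta\ge\omega$ give $e_s\le\omega/2=K\omega_0/2$. On the other hand,
$$b_0=\omega_0h'(\omega_0)\ge h(\omega_0)=\int b\ge0.16\,\omega_0 .$$
Since $3.5\times0.16>1/2$, (B.1) holds.

*Condition (B.2).* With $x=t-s$, the monotonicity of $\chi$ and the bound $\omega_0\le\omega/2$ give
$$q_{s,t}\le e^{-\int_0^x\chi}=e^{h(\omega_0x)-h(\omega x)}\le e^{h(\omega x/2)-h(\omega x)}=\operatorname{sech}(\omega x/2).$$
For $\phi=\tanh(\omega x/2)$ we have $-\ddot\phi/\phi=\frac12\omega^2\operatorname{sech}^2(\omega x/2)$. So (C.1) follows from
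$$\frac{L}{R-1}\le\frac{K^3\lambda}{3.5K}\le\frac{\omega^2}{2}.$$
Proposition B and (2.1) finish the proof. $\square$

## Appendix D: Lower Bounds

We return to forward time, write $Y=x_1$, and use two estimates.

First, let $M_t(y)=\mathbb E[x_t\mid Y=y]$. The time-$t$ marginal of $\mathbb W^y$ is $\mathcal N(ty,t(1-t)I)$. By data processing, a path law with mean $M_t(y)$ has entropy at least $|M_t(y)-ty|^2/(2t(1-t))$ relative to $\mathbb W^y$. With (F1), the chain rule and Jensen's inequality, this gives, for every interval $\mathcal I\subset(0,1)$,
$$J(u)\ge\frac1{|\mathcal I|}\int_{\mathcal I}\mathbb E\Big[\frac{|M_t(Y)-tY|^2}{2t(1-t)}+|\mathcal I|\,U_t(M_t(Y))\Big]dt .\tag{D.1}$$

Second, choose $H^1$ paths $M(y)$ from $0$ to $y$, measurably in $y$. Add a Brownian bridge $W^\circ$ from $0$ to $0$, independent of $Y\sim p$. The Cameron–Martin formula and (2.1) give
$$J^\star\le H(p|\gamma)+\mathbb E\Big[\tfrac12\int|\dot M_t(Y)|^2-\tfrac12|Y|^2+\int U_t(M_t(Y)+W^\circ_t)\Big].\tag{D.2}$$

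Below, $\mathbf e$ is the first coordinate vector, and $G\sim\gamma$ is independent of a label $S\in\{-1,0,1\}$.

### D.1 Proof of Theorem 4

Let $r=\sqrt\kappa$ and $Y=S\mathbf e+\sigma G$, where $\sigma>0$ and
$$\mathbb P(S=1)=\delta,\qquad\mathbb P(S=-1)=r\delta,\qquad0<(1+r)\delta\le\tfrac12 .$$
Define
$$\varphi(x)=\frac{|x|^2}{2r}+\frac{r-r^{-1}}{2}(x\cdot\mathbf e)_+^2,\qquad\Psi(x,y)=\tfrac12|x-y|^2+\varphi(x).$$
For small $\tau>0$, let $\mathcal I=[1-\tau-\tau^2,1-\tau]$. Put $U_t=\tau^{-3}\varphi$ on $\mathcal I$ and $U_t=\varphi$ elsewhere. This is a $(\lambda,\kappa)$-corridor, with $\lambda_t=\tau^{-3}/r$ on $\mathcal I$ and $\lambda_t=1/r$ elsewhere.

*The optimum.* Let $z(y)$ minimize $\Psi(\cdot,y)$. In (D.2), move linearly from $0$ to $z(y)$, stay there during $\mathcal I$, and then move linearly to $y$. On $\mathcal I$ we have $\mathbb E|W^\circ_t|^2\le2d\tau$. Hence
$$\limsup_{\tau\to0}\ \tau J^\star\le\mathbb E\min_x\Psi(x,Y).$$
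As $\sigma\to0$, the right side tends to
$$\delta\,\frac{r}{2(1+r)}+r\delta\,\frac1{2(1+r)}=\frac{r\delta}{1+r}.\tag{D.3}$$

*Affine samplers.* Write $M_t=tf_t$ with $f_t$ affine. Since $\varphi$ is homogeneous of degree two, (D.1) gives
$$\tau J(u)\ge(1-O(\tau))\inf_{f\text{ affine}}\mathbb E\,\Psi(f(Y),Y),$$
uniformly over affine samplers. The function $y\mapsto\Psi(f(y),y)$ is convex. Conditioning on $S$ and keeping only the first coordinate, we bound the infimum below by the one-dimensional quantity $\inf_{h,a}\mathbb E\,\Psi(h+aS,S)$.

Let $g(S)=\partial_x\Psi(S/2,S)$. Then
$$g(1)=\frac{r-1}{2},\qquad g(-1)=\frac{r-1}{2r},\qquad g(0)=0 .$$
So $\mathbb E[Sg(S)]=0$ and $\mathbb Eg(S)=(r-1)\delta$. Also $\mathbb E\Psi(S/2,S)=(1+r)\delta/4$. Since $\Psi$ is $1$-strongly convex in $x$ and $\mathbb P(S=0)\ge\frac12$,
$$\mathbb E\,\Psi(h+aS,S)\ge\frac{(1+r)\delta}{4}+(r-1)\delta h+\frac{h^2}{4}\ge\frac{(1+r)\delta}{4}-(r-1)^2\delta^2 .\tag{D.4}$$

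The quotient of (D.4) by (D.3) tends to $(1+r)^2/(4r)$ as $\delta\to0$. Choosing first $\delta$, then $\sigma$, then $\tau$ small proves the lower bound. Theorem 1 supplies the matching upper bound. $\square$

### D.2 Proof of Theorem 5, part 2

Keep $K$ and $\omega_0$ from Appendix C.2, and put $\tau=1/(2K\omega_0)\le1/4$. Let
$$U_t(x)=\frac\lambda2|x|^2+\frac{(\kappa-1)\lambda}{2}(x\cdot\mathbf e)_+^2\,\mathbf 1_{\{t\le1-\tau\}} .$$
Take $Y=NS\mathbf e+G$, with $\mathbb P(S=1)=1/(3K)$ and $\mathbb P(S=-1)=1/3$. Then $\mathbb P(S=0)\ge1/2$.

*The optimum.* Let $\tau(y)=\tau$ if $y\cdot\mathbf e>0$, and $\tau(y)=1/\omega_0$ otherwise. In (D.2), use
$$M_t(y)=y\Big(1-\frac{1-t}{\tau(y)}\Big)_+ .$$
The second term of $U$ vanishes along these paths. Convexity of entropy gives $H(p|\gamma)\le\frac12N^2\mathbb ES^2\le\frac12\mathbb E|Y|^2$. Using $\lambda\tau(y)^2\le1$, we obtain, as $N\to\infty$,
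$$J^\star\le\mathbb E\Big[|Y|^2\Big(\frac1{2\tau(Y)}+\frac{\lambda\tau(Y)}6\Big)\Big]+O(N)\le\Big(\frac23+o(1)\Big)\omega_0N^2 .$$

*Affine samplers.* Use (D.1) on $\mathcal I=[1-2\tau,1-\tau]$. There $t\ge1/2$ and $U_t(x)\ge\frac12\kappa\lambda(x\cdot\mathbf e)_+^2$. Conditioning on $S$ as before and rescaling by $N$ gives
$$J(u)\ge\frac{K\omega_0N^2}{16}\inf_{f\text{ affine}}\mathbb E\big[4(f(S)-S)^2+Kf(S)_+^2\big].$$
The expectation is at least
$$\tfrac13f(1)_+^2+2f(0)^2+\tfrac43\big(f(-1)+1\big)^2 .\tag{D.5}$$
An affine $f$ satisfies $f(1)+f(-1)=2f(0)$, so
$$1\le f(1)_++2|f(0)|+|f(-1)+1| .$$
By Cauchy–Schwarz, (D.5) is at least $(3+2+\frac34)^{-1}>\frac16$. Hence $J(u)\ge K\omega_0N^2/96$. The ratio $J(u)/J^\star$ is therefore at least $K/64-o(1)$, which exceeds $K/65$ for large $N$. $\square$

### D.3 Proof of Proposition 3

Take a constant $\lambda\ge4$ and split $[0,1]$ into $2n$ equal cells. Put $U_t(x)=\frac\lambda2(x-N)^2$ on even cells and $U_t(x)=\frac{\kappa\lambda}2(x+N)^2$ on odd cells.

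As $n\to\infty$, the centerline tends weakly to $0$ in $L^2$. By (A.6), the GH-PID mean tends uniformly to $0$. Jensen's inequality then gives
$$\liminf_{n\to\infty}J(\Gamma)\ge\frac{1+\kappa}{4}\lambda N^2 .$$

Compare with $x_t=W_t+M_t$, where the deterministic path $M$ moves linearly to $-N$ in time $\lambda^{-1/2}$, stays there, and returns linearly to $0$ during the last $\lambda^{-1/2}$ units of time. This process has $x_1\sim\gamma$. Uniformly in $n$, its cost is at most
$$\lambda N^2+(1+4\kappa)\sqrt\lambda\,N^2+\kappa\lambda .$$
Letting $n\to\infty$, then $N\to\infty$, then $\lambda\to\infty$ proves the claim. $\square$
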